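# Nearly Optimal Differentially Private Mechanisms for Linear Queries at Every Database Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to answer $d$ linear queries over a universe of size $n$ with $\varepsilon$-differential privacy and nearly optimal $\ell_2^2$ error. Bhaskara, Dadush, Krishnaswamy and Talwar [BDKT12] gave an efficient $O(\log^2 d)$-approximation for databases of unbounded size, and asked for a relative guarantee when the size is at most a given $s$. The best ratio known for that problem was $\log^{O(1)}d\cdot\log^{3/2}n$ [NTZ13].

We give an efficient mechanism whose ratio is $O(\min\{\log^2 d,\ \log^2(\varepsilon s),\ \log^{2/3}n\})$ for every $s$. The ratio is constant once $\varepsilon s\ge d\,n^{\Omega(1)}$. The guarantee holds even against mechanisms that are defined only on integer histograms.

The proof has two main ingredients. The first is a Johnson–Lindenstrauss lemma for polytopes that needs a covering bound at only one scale. The second is a symmetrization argument that turns a mechanism for *bounded* databases into input-independent noise.

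**Keywords:** Differential privacy, linear queries, small databases

## 1. INTRODUCTION

A curator who publishes statistics about individuals must perturb them to protect privacy. Differential privacy [DMNS06] specifies how much protection is required. How much perturbation this forces depends on the queries and on the number of individuals: a small database can admit far more accurate answers than an arbitrary one [BLR08]. We look for one efficient mechanism that is close to the best possible for every set of queries and every size.

A database is a vector $x\in\mathbb R^n$. The queries form a nonzero $d\times n$ matrix $F$, and the true answer is $Fx$.

**Definition 1.1.** *A mechanism $M$ with domain $\mathcal X\subseteq\mathbb R^n$ is $\varepsilon$-differentially private if, for all $x,x'\in\mathcal X$ and all measurable $S$,*
$$\Pr[M(x)\in S]\le e^{\varepsilon\|x-x'\|_1}\Pr[M(x')\in S].$$

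**Error of the Mechanism.** Let $\mathrm{err}_s(M,F)$ be the supremum of $\mathbb E\|M(x)-Fx\|_2^2$ over real $x$ with $\|x\|_1\le s$. The benchmark $\mathrm{opt}_s(F)$ is the infimum of the worst-case expected $\ell_2^2$ error over all $\varepsilon$-differentially private mechanisms with domain $\{x\in\mathbb Z_{\ge0}^n:\|x\|_1\le s\}$. These mechanisms need not be efficient.

**Our Results.** Throughout, $C$ denotes an absolute constant.

**Theorem 1.2.** *Given $F$, $0<\varepsilon\le1$ and an integer $s\ge1$, the mechanism $M$ of Section 3 runs in time $\mathrm{poly}(d,n)$, is $\varepsilon$-differentially private on $\mathbb R^n$, and satisfies*
$$\mathrm{err}_s(M,F)\le C\min\Big\{\ln^2(2d),\ \ln^2(2+\varepsilon s),\ \ln^{2/3}(2n),\ 1+\frac{\ln n}{\ln(2+\varepsilon s/d)}\Big\}\,\mathrm{opt}_s(F).$$

The first term extends the theorem of [BDKT12] to every size, with no dependence on the universe. When $n=\mathrm{poly}(d)$, the ratio is $O(\log^{2/3}d)$ at every size, and it is $O(1)$ once $\varepsilon s\ge d^{1.01}$.

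**Theorem 1.3.** *The same mechanism satisfies*
$$\mathrm{err}_s(M,F)\le C(\ln\ln 16n)^2\,\mathrm{opt}_s(F)+C\Big(\sum_{j\ge0}\mathrm{opt}_{s/2^j}(F)^{1/3}\Big)^3.$$

So the ratio is $O((\log\log n)^2)$ whenever the optimum grows polynomially up to size $s$. By this we mean $\mathrm{opt}_\sigma=O((\sigma/s)^\delta)\,\mathrm{opt}_s$ for all $\sigma\le s$, with $\delta>0$ fixed.

### A Note about the Model

Our mechanism is private for all real inputs, as in [HT10, BDKT12]. Its competitors need only satisfy the usual add/remove definition on histograms.

For all sufficiently large $s$, our mechanism adds one fixed noise distribution to $Fx$, so its error bound holds on all of $\mathbb R^n$. Hence, for $\varepsilon\le1$ and unbounded databases, the real and integer definitions have the same optimal error up to a constant. This comparison was also left open in [BDKT12]. Against competitors defined on real inputs, rescaling $x$ removes the restriction $\varepsilon\le1$.

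As in [HT10, BDKT12], running times count operations on real numbers, including draws from standard one-dimensional distributions.

### Open Problems

We do not obtain a constant ratio at all sizes, and we do not know whether one is achievable efficiently. The polynomial in our running time is large. The mechanism also needs an explicit list of the columns of $F$.

### Related Work

Hardt and Talwar [HT10] introduced relative guarantees for this problem, and [BDKT12] obtained the unconditional ratio $O(\log^2d)$. Nikolov, Talwar and Zhang [NTZ13, Theorem 4] obtained the ratio $\log^{O(1)}d\cdot\log^{3/2}n$ for bounded databases. Nikolov [Nik15] removed the dependence on $d$ from the analogous result for approximate privacy.

The closest work is Nikolov's Johnson–Lindenstrauss mechanism [Nik23]. Building on [BBNS19], it rounds the columns to a net, projects at random, adds noise and decodes by least squares. We use the same outline. His per-workload guarantee loses a factor $a^{-1}\log^2(1/a)$ in sample complexity, where $a$ is the normalized error. Chen, Sridharan and Steurer [CSS26] apply sketching to other private problems. Fitzsimons [Fit26] and Zou [Zou26] obtain the conjectured maximum-error rate for worst-case workloads.

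### Techniques

Let $k\approx\varepsilon s$. Packing arguments show that the polytope $K=FB_1^n$ has a sufficiently fine net of size $e^{O(k)}$. This alone does not make a random projection to $O(k)$ dimensions faithful on $K$, since the distortion depends on Gaussian width. We first discard all but $e^{O(k)}$ vertices. We then show, by repeatedly averaging two net points and rounding back to the net, that the distortion exceeds the scale of the net by a factor of only $O(\log\log n)$.

Next we compare the best additive noise for the projected queries with $\mathrm{opt}_s$. The symmetrization of [BDKT12] averages over databases of size about $n/\varepsilon$, which may be much larger than $s$. We average over sparse random databases instead. Smoothed noise in $l$ dimensions carries only $O(l)$ nats about the database, so it can rule out only a small fraction of the columns. Adding several independent noises then protects every column. This handles the low-dimensional levels of the decomposition in [BDKT12]. A sum of independent packings handles the remaining levels.

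## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $a\lesssim b$ for $a\le Cb$, and $\preceq$ for the semidefinite order. The columns of $F$ are $f_j$, and those of a matrix $G$ are $G_j$. We put $K=FB_1^n$. The set of integer vectors of $\ell_1$ norm at most $t$ is $\mathcal Z_t$.

**Fact 2.1** ([DS01]). *Let $P$ have $m$ rows and independent $N(0,1/m)$ entries. Except with probability $2e^{-m\eta^2/2}$, its singular values on a fixed subspace of dimension $l\le m$ are within $\sqrt{l/m}+\eta$ of $1$.*

**Fact 2.2** ([BSS12]). *For vectors $v_j\in\mathbb R^l$ there are weights $c_j\ge0$, at most $4l$ of them nonzero, with $\sum v_jv_j^T\preceq\sum c_jv_jv_j^T\preceq9\sum v_jv_j^T$.*

**Fact 2.3** ([BDGL18]). *Suppose $G_jG_j^T\preceq\Gamma$ for all $j$. Every real vector $y$ has a random rounding $\tilde y$, with $\tilde y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$, such that $\mathbb E\tilde y=y$, $\mathrm{Cov}(\tilde y)\preceq CI$ and $\mathrm{Cov}(G\tilde y)\preceq C\Gamma$.*

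This is the subgaussian guarantee of the Gram–Schmidt walk for the vectors $(\Gamma^{-1/2}G_j,e_j)/\sqrt2$. Note that $\mathbb E\|\tilde y\|_1=\|y\|_1$.

We measure additive noise using a relaxed privacy requirement.

**Definition 2.4.** *Let $G\in\mathbb R^{l\times n}$ have rank $l$. A random vector $X$ is* admissible *for $G$ if it has a positive, locally Lipschitz density $p$ with $\mathbb E\|G^T\nabla\ln p(X)\|_\infty\le1$. Let $\Lambda(G)$ be the infimum of $\mathbb E\|X\|^2$ over admissible $X$.*

Let $\Pi_i$ be the projections onto the parts of an orthogonal decomposition of $\mathbb R^l$, and view $\Pi_iG$ as a map onto the $i$th part. Then
$$\Lambda(G)^{1/3}\le\sum_i\Lambda(\Pi_iG)^{1/3}.\tag{1}$$
Indeed, if the $X_i$ are independent and admissible for $\Pi_iG$, and $\sum w_i=1$, then $\sum X_i/w_i$ is admissible for $G$. Take $w_i\propto\Lambda(\Pi_iG)^{1/3}$.

### 2.1 Convex Geometry

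For $m\ge1$ put $m_1=m$, $d_i=\lceil m_i/2\rceil$ and $m_{i+1}=m_i-d_i$. There are $J\le\log_2(2m)$ nonzero $d_i$, and $d_i\le m_i\le2^{1-i}m$. We need only the existential content of the mechanism in [BDKT12].

**Theorem 2.5** ([BDKT12], Lemma 3.3 and Section 3.2). *If $G\in\mathbb R^{m\times n}$ has rank $m$, there is an orthogonal decomposition $\mathbb R^m=V_1\oplus\dots\oplus V_J$ with $\dim V_i=d_i$ and*
$$\Lambda(\Pi_iG)\lesssim d_i^3\,\mathrm{Vol}_{d_i}(\Pi_iGB_1^n)^{2/d_i}.$$

For a convex body $L$ of diameter $D$, let $\lambda$ be the first Dirichlet eigenvalue of $-\Delta$. Its eigenfunction $\varphi$ is smooth and positive in the interior, and is even if $L$ is symmetric. We normalize $\int\varphi^2=1$. The second eigenvalue is at least $\lambda+3\pi^2/D^2$ [AC11].

We also use three facts about log-concave functions.

* If $X$ has density proportional to $e^{-U}$ with $\nabla^2U\succ0$, then $\mathrm{Cov}(X)\preceq\mathbb E(\nabla^2U(X))^{-1}$ [BL76].
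* For a log-concave probability measure $\mu$ on a convex set of diameter $D$, a set $S$ has boundary measure at least $\frac2D\min\{\mu(S),1-\mu(S)\}$ [LS93].
* An explicit log-concave function on a polytope can be integrated to a factor $1\pm\zeta$, with probability $1-\zeta$, in time polynomial in the input size and $1/\zeta$. Here the polytope contains the unit ball, and its diameter and the Lipschitz constant of the logarithm are polynomially bounded [AK91, LV06].

## 3. THE IMPROVED MECHANISM

**The noise subroutine.** Section 6 proves the following.

**Theorem 3.1.** *Given $G\in\mathbb R^{l\times n}$ of rank $l$, a polynomial-time procedure $\mathsf{noise}(G)$ samples $X$ with $\mathbb E\|X\|^2\lesssim\Lambda(G)$. The density $p$ of $X$ is positive and satisfies $\|G^T\nabla\ln p\|_\infty\le3$ everywhere.*

**procedure** $\mathsf{answer}(F,\varepsilon,s,x)$

1. Let $k=\lfloor\varepsilon s/3072\rfloor$. If $k=0$, return $0$.
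2. Select $n'=\min\{n,\lceil e^{7k}\rceil\}$ columns: first a longest one, then repeatedly one farthest from those already selected. They form a matrix $A$. Let $K'=AB_1^{n'}$. Obtain $x'\in\mathbb R^{n'}$ by adding each $x_j$ to the coordinate of the selected column nearest to $f_j$.
3. If $\mathrm{rank}\,A\le1024k$ (the *exact* case), let $m=\mathrm{rank}\,A$ and let the rows of $P$ be an orthonormal basis of the column space of $A$. Otherwise (the *sketched* case), let $m=1024k$ and draw $P\in\mathbb R^{m\times d}$ as in Fact 2.1.
4. Let $G=PA$, which almost surely has rank $m$. Let $y=Gx'+(3/\varepsilon)\,\mathsf{noise}(G)$.
5. In the exact case, return $P^Ty$. In the sketched case, return a point $\hat\theta\in sK'$ minimizing $\|P\hat\theta-y\|$.

Step 5 is a convex quadratic program. Solving it to additive accuracy $\max_j\|f_j\|$ is enough for the analysis.

### 3.1 Privacy Analysis

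The matrices $A$ and $P$ do not depend on $x$, and the linear map $x\mapsto x'$ does not increase $\ell_1$ distances. By Theorem 3.1, the log-density of $y$ is $\varepsilon$-Lipschitz in $x'$ for the $\ell_1$ norm. Step 5 is post-processing. So the mechanism is $\varepsilon$-differentially private on $\mathbb R^n$.

### 3.2 Error Analysis

Run a nearly optimal mechanism independently on the positive and negative parts of $x\in\mathcal Z_s$, and subtract the outputs. This gives an $\varepsilon$-differentially private mechanism $M_0$ on $\mathcal Z_s$ with error at most $\beta^2:=5\,\mathrm{opt}_s(F)$. (The optimum is positive by Lemma 4.2.) By restriction, $M_0$ is also a mechanism for $A$.

Put $\alpha=\varepsilon\beta$. Let $\tau=1$ in the exact case and $\tau=\ln\ln(16n')$ in the sketched case. Sections 5 and 7 prove the next lemma.

**Lemma 3.2.** *Let $k\ge1$. The following hold always in the exact case, and with probability at least $1-4e^{-2k}$ in the sketched case.*

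*(a) Every $\theta\in K'$ satisfies $\|P\theta\|\le2\|\theta\|+C\tau\alpha/k$ and $\|\theta\|\le2\|P\theta\|+C\tau\alpha/k$.*

*(b) The quantity $\tau^2\beta^2+\Lambda(G)/\varepsilon^2$ is bounded by the right-hand sides of Theorems 1.2 and 1.3.*

**Proof of Theorems 1.2 and 1.3:** Let $\|x\|_1\le s$. Lemma 4.2, with one column and $t=\min\{s,\lceil1/\varepsilon\rceil\}$, gives $t\max_j\|f_j\|\lesssim\beta$. If $k=0$ then $s\lesssim t$, so the output $0$ has error $O(\beta^2)$.

Now let $k\ge1$, so that $s\alpha/k\lesssim\beta$. By Lemma 4.4, $K$ is covered by at most $e^{7k}$ balls of diameter $\rho=C\alpha/k$. Every column is within $\rho$ of a selected one, since otherwise Step 2 would exhibit more than $e^{7k}$ points of $K$ at mutual distance above $\rho$. Therefore $\|Fx-Ax'\|\le s\rho\lesssim\beta$.

In the exact case the output is $Ax'$ plus the noise. In the sketched case, $\|P(\hat\theta-Ax')\|\le2\|y-Gx'\|$ and $\hat\theta-Ax'\in2sK'$, so (a) gives
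$$\|\hat\theta-Ax'\|\lesssim\|y-Gx'\|+\tau\beta.$$
In both cases the expected squared error is $O(\tau^2\beta^2+\Lambda(G)/\varepsilon^2)$, and (b) applies.

If the event of Lemma 3.2 fails, the output still lies in $sK$. Its squared error is then at most $4s^2\max_j\|f_j\|^2\lesssim k^2\beta^2$, which contributes $O(\beta^2)$ to the expectation. ■

## 4. LOWER BOUNDS FOR BOUNDED DATABASES

In this section $F$ is any matrix with an $\varepsilon$-differentially private mechanism $M_0$ on $\mathcal Z_s$ of error at most $\beta^2$. The bound $s$ need not be an integer. Again $\alpha=\varepsilon\beta$, and $k$ is any integer with $1\le k\le\varepsilon s/3072$.

We begin with versions of two known arguments: packing [HT10], and the covariance bound of [KRSU10, ENU20].

**Lemma 4.1.** *Let $\mathcal X$ be a finite set of at least $2e^{\varepsilon D}$ databases, of $\ell_1$ diameter at most $D$. Let the points $z_x$, $x\in\mathcal X$, be pairwise at least $b$ apart. Every $\varepsilon$-differentially private estimator of $z_x$ has mean squared error at least $b^2/8$ for uniform $x\in\mathcal X$.*

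**Proof:** The open balls of radius $b/2$ about the $z_x$ are disjoint. Comparing each input with one fixed input shows that the probabilities of landing in the correct ball sum to at most $e^{\varepsilon D}$. Their average is therefore at most $1/2$. ■

In particular, for $t\le s$,
$$\text{a subset of }F\mathcal Z_t\text{ with pairwise distances}\ge3\beta\text{ has fewer than }2e^{2\varepsilon t}\text{ points.}\tag{2}$$

**Lemma 4.2.** *Let $1\le t\le2/\varepsilon$ be an integer, and let $S$ be a set of at most $s/t$ column indices. There is a matrix $\Gamma_S$ with $\mathrm{tr}\,\Gamma_S\lesssim\beta^2/t^2$ and $f_jf_j^T\preceq\Gamma_S$ for all $j\in S$.*

**Proof:** Take $x$ uniform in $\{0,t\}^S$, and let $\xi=M_0(x)-Fx$. For $j\in S$ and any $u$, privacy gives
$$\mathbb E\langle u,\xi\rangle^2\ge\tfrac12\,\mathbb E\big[\langle u,\xi\rangle^2+e^{-2}\langle u,\xi-tf_j\rangle^2\ \big|\ x_j=0\big]\ge\frac{t^2\langle u,f_j\rangle^2}{4e^2}.$$
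Take $\Gamma_S=4e^2t^{-2}\,\mathbb E\xi\xi^T$. ■

Next we split off a low-dimensional part, in the spirit of [NTZ13, Nik15].

**Lemma 4.3.** *There are a subspace $E$ of dimension at most $k$ and a matrix $\Gamma$ on $E$ with $\mathrm{tr}\,\Gamma\lesssim\alpha^2$ such that the following holds. Writing $f_j=f_j'+f_j''$ with $f_j'\in E$ and $f_j''\perp E$, every $j$ satisfies*
$$f_j'f_j'^T\preceq\Gamma,\qquad\|f_j''\|^2\lesssim\alpha^2/k.$$

**Proof:** We use Lemma 4.2 with $t=\lceil1/\varepsilon\rceil$, which allows any $8k$ columns.

Choose up to $k$ columns, each farthest from the span of the earlier ones, and let $E$ be their span. Let $r=\max_j\|f_j''\|$. If $r>0$, the chosen set $S$ has $k$ Gram–Schmidt vectors, each of length at least $r$. Evaluating $\Gamma_S$ in these orthogonal directions gives $kr^2\le\mathrm{tr}\,\Gamma_S\lesssim\alpha^2$.

Now choose a probability vector $w$ maximizing $\Phi=\mathrm{tr}\,W^{1/2}$, where $W=\sum w_jf_j'f_j'^T$. The matrix $W$ is nonsingular on $E$: otherwise, mixing $w$ with a $\delta$ fraction of the uniform vector would gain order $\sqrt\delta$ and lose order $\delta$. First-order optimality gives $f_j'^TW^{-1/2}f_j'\le\Phi$ for all $j$. So $\Gamma=\Phi W^{1/2}$ dominates every $f_j'f_j'^T$, and its trace is $\Phi^2$.

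To bound $\Phi$, apply Fact 2.2 to the vectors $\sqrt{w_j}(f_j',1)$. We obtain weights $w'$ on a set $S$ of at most $8k$ columns, with $\sum w_j'\le9$ and $W\preceq W':=\sum w_j'f_j'f_j'^T$. Let $\Gamma_0$ be the compression of $\Gamma_S$ to $E$. By Cauchy–Schwarz,
$$\Phi^2\le(\mathrm{tr}\,W'^{1/2})^2\le\mathrm{tr}(\Gamma_0)\,\mathrm{tr}(\Gamma_0^{-1}W')\le9\,\mathrm{tr}\,\Gamma_0\lesssim\alpha^2.\qquad■$$

**Lemma 4.4.** *$K$ is covered by at most $e^{7k}$ balls of diameter $C\alpha/k$.*

**Proof:** By (2), at most $e^{7k}$ balls of radius $3\beta$ cover $F\mathcal Z_{3k/\varepsilon}$. It suffices to show that $Fx$ is within $C\beta$ of this set whenever $\|x\|_1\le k/\varepsilon$. Scaling by $\varepsilon/k$ then gives the lemma.

Truncate the coordinates of $x$ toward zero to obtain $x^{(b)}\in2^{-b}\mathbb Z^n$, with $b$ so large that $Fx$ moves by at most $\beta$. For $i=b,\dots,1$, round $2^{i-1}x^{(i)}$ by Fact 2.3, using the columns $f_j'$, and call the result $2^{i-1}x^{(i-1)}$. Throughout, $\mathbb E\|x^{(i)}\|_1\le k/\varepsilon$.

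Step $i$ changes at most $2^i\|x^{(i)}\|_1$ coordinates. The two covariance bounds and Lemma 4.3 therefore give
$$\mathbb E\|F(x^{(i-1)}-x^{(i)})\|^2\lesssim4^{-i}\Big(\alpha^2+2^i\,\frac k\varepsilon\cdot\frac{\alpha^2}k\Big)\lesssim2^{-i}\beta^2.$$
Thus $\mathbb E\|F(x^{(0)}-x)\|^2\lesssim\beta^2$. By Markov's inequality, some outcome has both $\|x^{(0)}\|_1\le3k/\varepsilon$ and $\|F(x^{(0)}-x)\|\lesssim\beta$. ■

### 4.1 Making a bounded mechanism oblivious

**Theorem 4.5.** *Let $G\in\mathbb R^{l\times n}$ have rank $l$, and suppose it has an $\varepsilon$-differentially private mechanism $M_0$ on $\mathcal Z_s$ with error at most $\beta^2$. Let $h\ge1$ and $q=\lceil\ln(2n)/h\rceil$. If $\varepsilon s\ge3072\,l\,e^h\ln(4q)$, then*
$$\Lambda(G)\lesssim q\,\varepsilon^2\beta^2.$$

**Proof:** Lemma 4.3 with $k=l$ gives $\Gamma\succ0$ with $G_jG_j^T\preceq\Gamma$ and $\mathrm{tr}\,\Gamma\lesssim\varepsilon^2\beta^2$. Put $t=\ln(4q)$ and $u=\lceil t/\varepsilon\rceil$, so that $t\le\varepsilon u\le2t$. Call the $2n$ vectors $\pm ue_j$ *atoms*. We first construct noise that protects most atoms.

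**Lemma 4.6.** *For every distribution $\mu$ on the atoms, there is a density $p$ of second moment $O(\beta^2)$ with the following property. For each atom $v$ we can write $p=a_v+b_v$, with $a_v,b_v\ge0$, so that*
$$a_v(z)\le4e^{2t}p(z+Gv)\ \text{ for all }z,\qquad\mathbb E_{v\sim\mu}\int b_v\le e^{-h}.$$

**Proof:** Let $N=\lfloor s/u\rfloor$, which is at least $12le^h$. Draw $v_1,\dots,v_N$ independently, each equal to $0$ with probability $1/2$ and distributed as $\mu$ otherwise. Put
$$x=\sum_iv_i,\qquad\xi=M_0(x)-Gx,\qquad\Sigma=\mathbb E\xi\xi^T+\Gamma.$$
Let $X$ be $\xi$ plus an independent $N(0,\Sigma)$ vector. Let $p$ be its density, and $p_v$ its density given $v_1=v$. Clearly $\mathbb E\|X\|^2\lesssim\beta^2$.

The $v_i$ are independent and play symmetric roles, so mutual information satisfies
$$N\,I(v_1;X)\le I(v_1,\dots,v_N;X)\le I(\xi;X)\le\mathbb E\,\mathrm{KL}\big(N(\xi,\Sigma)\,\|\,N(0,\Sigma)\big)\le l/2.$$
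Hence $\mathbb E_{v\sim\mu}\mathrm{KL}(p_v\|p)\le l/N$.

Let $b_v$ be the restriction of $p$ to $\{p_v<p/2\}$, and let $a_v=p-b_v$. On that set $(\sqrt p-\sqrt{p_v})^2\ge p/12$. Since $\int(\sqrt p-\sqrt{p_v})^2\le\mathrm{KL}(p_v\|p)$, we get $\mathbb E_{v\sim\mu}\int b_v\le12l/N\le e^{-h}$.

Finally, privacy gives $p_v(z)\le e^{2t}p_0(z+Gv)$. Also $p_0\le2p$ and $a_v\le2p_v$. Together these bound $a_v$. ■

Apply the lemma $q$ times, obtaining densities $p^{(i)}=a_v^{(i)}+b_v^{(i)}$. Write $\delta_i(v)=\int b^{(i)}_v$. In round $i$ choose $\mu(v)$ proportional to $\prod_{i'<i}\delta_{i'}(v)$, or arbitrarily if all these products vanish. Then
$$\sum_v\prod_{i\le q}\delta_i(v)\le2ne^{-hq}\le1.$$

Let $\gamma$ be the density of $N(0,t\Gamma/\varepsilon^2)$, and let $Z$ have density $\pi=p^{(1)}*\dots*p^{(q)}*\gamma$. For each atom $v$,
$$\pi=\sum_{i=1}^q b_v^{(1)}*\dots*b_v^{(i-1)}*a_v^{(i)}*p^{(i+1)}*\dots*p^{(q)}*\gamma\ +\ r_v,$$
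where $r_v=b_v^{(1)}*\dots*b_v^{(q)}*\gamma$. Each of the $q$ terms in the sum is at most $4e^{2t}\pi(\cdot+Gv)$. So
$$\pi(z)\le e^{3t}\pi(z+Gv)+r_v(z),\qquad\sum_v\int r_v\le1.$$
Use this for the atom $-v$ at the point $z+Gv$, take the maximum over $v$, and integrate. We obtain
$$\mathbb E\max_v\frac{\pi(Z+Gv)}{\pi(Z)}\le e^{3t}+1\le e^{4t}.$$

We pass from these ratios to derivatives through a one-sided curvature bound, a device also used by Zou [Zou26]. Since $\pi$ is a mixture of translates of $\gamma$, the function $\ln\pi(z)+\varepsilon^2z^T\Gamma^{-1}z/(2t)$ is convex. Therefore
$$\langle Gv,\nabla\ln\pi(z)\rangle\le\ln\frac{\pi(z+Gv)}{\pi(z)}+\frac{\varepsilon^2u^2}{2t}.$$
The last term is at most $2t$. By Jensen's inequality, $\mathbb E\|G^T\nabla\ln\pi(Z)\|_\infty\le6t/u\le6\varepsilon$.

So $6\varepsilon(Z-\mathbb EZ)$ is admissible. Its second moment is $O((q+t)\varepsilon^2\beta^2)$, and $t\lesssim q$. ■

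## 5. CONSTRUCTING THE SKETCH

We prove Lemma 3.2(a). It is immediate in the exact case, so consider the sketched case. The proof combines Maurey's sampling argument [Pis81] with a merge-and-reduce scheme like those used for geometric approximations [CM96].

### 5.1 A finite set to preserve

Take $E$ and the $f_j''$ from Lemma 4.3. Let $K''$ be the convex hull of the vectors $\pm f_j''$ over the selected columns; it is the projection of $K'$ onto $E^\perp$. Choose $\rho=C\alpha/k$ at least as large as the diameter in Lemma 4.4, and with $\|f_j''\|^2\le k\rho^2$ for all $j$.

Let $r=\lceil k/\ln(2n')\rceil$. Let $\mathcal N\subseteq K''$ consist of

* the origin;
* a $\rho$-net of $K''$ of size at most $e^{7k}$, which exists by Lemma 4.4;
* all averages of $r$ of the vectors $\pm f_j''$ defining $K''$, with repetition allowed.

There are at most $(2n')^r\le2n'e^k$ such averages, so $|\mathcal N|\le e^{10k}$.

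Let $\mathcal U=\{a+b-2c:a,b,c\in\mathcal N\}$. Apply Fact 2.1 with $\eta=1/4$, and take a union bound over at most $e^{30k}$ subspaces. With probability at least $1-2e^{-2k}$,
$$\tfrac12\|z\|\le\|Pz\|\le2\|z\|\quad\text{for all }z\in E+\mathbb Ru\text{ and all }u\in\mathcal U.\tag{3}$$
This covers all points of $\mathcal N$ and all differences of two such points. Assume (3) from now on.

### 5.2 Averaging and rounding

Write $\theta\in K'$ as $\theta'+\theta''$, with $\theta'\in E$ and $\theta''\in K''$. Express $\theta''$ as the mean of a random vertex of $K''$, and let $X_0\in\mathcal N$ be the average of $r$ independent copies of that vertex.

Given the law of $X_i$, take an independent copy $X_i'$, and let $X_{i+1}$ be a point of $\mathcal N$ nearest to $(X_i+X_i')/2$. The rounding error $\Delta_i=(X_i+X_i')/2-X_{i+1}$ satisfies
$$\|\Delta_i\|\le\rho,\qquad2\Delta_i\in\mathcal U,\qquad\mathbb EX_i-\mathbb EX_{i+1}=\mathbb E\Delta_i.$$

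Let $\sigma_i^2=\mathbb E\|X_i-\mathbb EX_i\|^2$. Then $\sigma_0^2\le k\rho^2/r\le\rho^2\ln(2n')$ and $\sigma_{i+1}\le\sigma_i/\sqrt2+\rho$. After $T=\lceil\log_2\ln(16n')\rceil\lesssim\tau$ rounds we have $\sigma_T\le4.5\rho$. Thus $\mathbb E\|X_T-X_T'\|\le7\rho$, and some fixed $y\in\mathcal N$ has $\mathbb E\|X_T-y\|\le7\rho$. Now
$$\theta''-y=\mathbb E(X_T-y)+\sum_{i<T}\mathbb E\Delta_i.$$
Inequality (3) applies to every vector inside these expectations. So
$$\|\theta''-y\|\le(T+7)\rho,\qquad\|P(\theta''-y)\|\le2(T+7)\rho.$$
It also applies to $\theta'+y$. Both inequalities of Lemma 3.2(a) now follow from the triangle inequality, with additive term $5(T+7)\rho$. ■

We record one more consequence. In both cases $P$ stretches vectors of $E$, and the selected $f_j''$, by a factor of at most $2$. Since $m\le1024k$, the matrix $\Gamma'=2P\Gamma P^T+C(\alpha^2/k)I_m$ satisfies
$$G_jG_j^T\preceq\Gamma'\ \text{ for all }j,\qquad\mathrm{tr}\,\Gamma'\lesssim\alpha^2.\tag{4}$$

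## 6. SAMPLING NEARLY OPTIMAL NOISE

We prove Theorem 3.1. Scale $G$ so that its longest column $u$ has norm $1$. For admissible $X$, the density of $\langle u,X\rangle$ has total variation at most $1$, so it is bounded by $1/2$. Hence $\Lambda(G)\ge1/3$.

Append the columns $e_1/l,\dots,e_l/l$ to $G$. This increases $\Lambda$ by at most a constant factor. To see this, add independent Laplace coordinates of scale $1/l$ to $X$. The log-gradient of a convolution is the conditional expectation of the log-gradient of either factor, so twice this sum is admissible for the enlarged matrix.

Let $L=\{y:\|G^Ty\|_\infty\le1\}$, and write $\|y\|_L=\|G^Ty\|_\infty$. We now have $B_2^l\subseteq L\subseteq[-l,l]^l$. Let $\lambda$ and $\varphi$ be the first Dirichlet eigenvalue and eigenfunction of $L$. Comparison with an inscribed cube gives $\lambda\le3l^2$.

### 6.1 The ideal density

Define $V(z)=\ln\int_Le^{\langle z,y\rangle}\varphi(y)^2\,dy$, and let $p$ be the density proportional to $e^{-2V}$.

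**Lemma 6.1.** *We have $\|\nabla V\|_L\le1$ and $\|z\|/(7l)-1\le V(z)\le l\|z\|_1$. The second moment of $p$ is at most $4\lambda$.*

**Proof:** Let $\psi_z(y)=e^{(\langle z,y\rangle-V(z))/2}\varphi(y)$. The probability density $\psi_z^2$ on $L$ has mean $\nabla V(z)$ and covariance $\nabla^2V(z)$. This gives the gradient bound and the upper bound on $V$.

The eigenvalue equation implies $\int\|\nabla(f\varphi)\|^2=\int(\lambda f^2+\|\nabla f\|^2)\varphi^2$ for smooth $f$. So the Fisher information matrix of $\psi_z^2$ has trace $4\int\|\nabla\psi_z\|^2=4\lambda+\|z\|^2$. By the Cramér–Rao inequality,
$$\mathrm{tr}\,(\nabla^2V(z))^{-1}\le4\lambda+\|z\|^2.$$

In particular, the even density $\varphi^2$ has covariance at least $I/(4\lambda)$. Since $\cosh a\ge1+a^2/2$, we get $V(z)\ge\ln(1+\|z\|^2/(8\lambda))$. This exceeds $1$ when $\|z\|=7l$. Convexity and $V(0)=0$ give the lower bound on $V$.

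Thus $X\sim p$ is centered and has a finite second moment. The Brascamp–Lieb inequality gives $\mathbb E\|X\|^2\le\frac12(4\lambda+\mathbb E\|X\|^2)$, which is the last claim. ■

### 6.2 Bounding the eigenvalue

The next proof uses the Gaussian observation process behind stochastic localization [Eld13]. For a related use of Fisher information to bound Dirichlet eigenvalues, see [CS26].

**Lemma 6.2.** $\lambda\lesssim\Lambda(G)$.

**Proof:** Let $X$ be admissible, with density $p_X$ and covariance $\Sigma$. Replace $X$ by $\Sigma^{-1/2}X$ and $L$ by $\Sigma^{1/2}L$. Now $\mathrm{Cov}(X)=I$, and still $\mathbb E\|\nabla\ln p_X(X)\|_L\le1$.

For a bounded random vector $Y$, let $\kappa(Y)$ be the least $\kappa$ such that
$$|\mathbb E\,\partial_v\psi(Y)|\le\kappa\,\|v\|\,(\mathbb E\psi(Y)^2)^{1/2}\quad\text{for all }v\text{ and all smooth }\psi.$$
Note that $\kappa(bY)=\kappa(Y)/b$. Let $\kappa_*$ be the infimum of $\kappa(Y)$ over $Y$ supported in $L$. It is finite, as the square of a smooth bump function shows. We claim that $\kappa_*\le C$.

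Let $b=256$. Let $\theta=tX+B_t$, where $B$ is a Brownian motion, $t$ is uniform in $[1/b,2/b]$, and $X,B,t$ are independent. Given $(t,\theta)$, the density of $X$ is proportional to $p_X(x)e^{\langle\theta,x\rangle-t\|x\|^2/2}$. Denote its mean by $a_t(\theta)$ and its covariance by $H_t(\theta)$, so that $Da_t=H_t$.

By the filtering equation [FKK72], $a_t(tX+B_t)$ is a martingale in $t$ with diffusion matrix $H_t$. Hence $\int_0^\infty\mathbb EH_t^2\,dt\preceq\mathrm{Cov}(X)=I$. For our random $t$ and any unit vector $v$, this gives
$$\mathbb E\|tH_tv\|^2\le4/b.$$

Put $\Phi(\theta)=\theta-ta_t(\theta)$. Integration by parts in the conditional density shows that $\Phi(\theta)=-\mathbb E[\nabla\ln p_X(X)\mid t,\theta]$. So $\Pr[\|\Phi\|_L\ge b]\le1/b$.

Let $\Psi$ be $\Phi$ followed by Euclidean projection onto $bL$, and let $w=v-\partial_v\Psi(\theta)$. When $\|\Phi\|_L<b$ we have $w=tH_tv$. Otherwise $\|w\|\le2+\|tH_tv\|$, because projection is $1$-Lipschitz. Therefore
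$$(\mathbb E\|w\|^2)^{1/2}\le4/\sqrt b=1/4.$$

Take an independent $Y'$ supported in $bL$, and let $Y=\Psi(\theta)+Y'\in2bL$. Then
$$\mathbb E\,\partial_v\psi(Y)=\mathbb E\langle\nabla\psi(Y),\partial_v\Psi\rangle+\mathbb E\langle\nabla\psi(Y),w\rangle.$$
By Gaussian integration by parts, the first term equals $\mathbb E[\psi(Y)\langle B_t,v\rangle/t]$. For the second, condition on $(t,\theta)$ and use the definition of $\kappa(Y')$. Cauchy–Schwarz in both terms gives $\kappa(Y)\le\sqrt b+\kappa(Y')/4$. Taking the infimum over $Y'$,
$$\frac{\kappa_*}{2b}\le\sqrt b+\frac{\kappa_*}{4b},$$
which proves the claim.

Return to the original coordinates and shrink by a factor of two. We obtain $Y$ supported in $L/2$ with $|\mathbb E\,\partial_i\psi(Y)|\le C\sqrt{\Sigma_{ii}}\,(\mathbb E\psi(Y)^2)^{1/2}$. The function $W=-\ln\varphi$ is smooth near $L/2$, and $\lambda=\Delta W-\|\nabla W\|^2$ there. With $\omega_i^2=\mathbb E(\partial_iW(Y))^2$, we conclude that
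$$\lambda\le\sum_i\big(C\sqrt{\Sigma_{ii}}\,\omega_i-\omega_i^2\big)\lesssim\mathrm{tr}\,\Sigma.\qquad■$$

### 6.3 An evaluation oracle

**Lemma 6.3.** *Let $Q=[-R,R]^l$. For $z\in Q$, the value $V(z)$ can be estimated to within $\zeta$, with probability $1-\zeta$, in time $\mathrm{poly}(l,n,R,1/\zeta)$.*

**Proof:** Let $u_T(y)$ be the probability that $y+\sqrt2B_t$ stays in $L$ for all $t\le T$. Put
$$I_T(z)=\int_Le^{\langle z,y\rangle}u_T(y)^2\,dy.$$
Let $c=\int\varphi$, and let $D$ be the diameter of $L$. The eigenfunction expansion and the spectral gap give
$$\|e^{\lambda T}u_T-c\varphi\|_{L^2}\le e^{-T/D^2}\mathrm{Vol}(L)^{1/2}.$$
Bounding the Dirichlet heat kernel at time $1$ by the free kernel gives $\|\varphi\|_\infty\le e^\lambda$, so $c\ge e^{-\lambda}$. The weight $e^{\langle z,y\rangle}$ is at most $e^{D\|z\|}$, and $V\ge0$. So there is $T_0=\mathrm{poly}(l,R,1/\zeta)$ such that
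$$|\ln I_T(z)-V(z)-2\ln c+2\lambda T|\le\zeta\quad\text{for all }T\ge T_0,\ z\in2Q.\tag{5}$$

Take $T=4T_0$. Let $\gamma$ be the density of $N(0,(2T/N)I)$, and define
$$\tilde I(z)=\int_{L^{2N+1}}e^{\langle z,y_0\rangle}\prod_{i=-N}^{N-1}\gamma(y_{i+1}-y_i)\,dy.$$
This is $I_T(z)$ with two independent paths checked only at multiples of $T/N$. So $\tilde I\ge I_T$.

Conversely, let $0<\eta<1/2$ and $a=1+\eta$. For $N=\mathrm{poly}(l,T,1/\eta)$, with probability at least $1-\eta$ all $2N$ Brownian bridges stay within $\eta$ of their chords. Both paths then stay in $aL$. By Brownian scaling,
$$(1-\eta)\,\tilde I(z)\le a^l\,I_{T/a^2}(az).$$

By (5), $\ln\tilde I(z)$ equals $V(z)+2\ln c-2\lambda T$ up to $O(\zeta+\eta(l+\lambda T+D\|z\|))$. Choose $\eta$ to make this $O(\zeta)$. Then $\ln\tilde I(z)-\ln\tilde I(0)=V(z)\pm O(\zeta)$. Both integrals are of the log-concave kind described in Section 2.1. Rescaling $\zeta$ finishes the proof. ■

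### 6.4 An approximate oracle gives exact privacy

We use a grid walk with pointwise error control, as in [HT10, BST14]. Put $\xi=1/(10l^2)$, $\sigma=7l^2$ and $\omega=1/(l\sigma^2)$. Let $\nu$ be the product Laplace density of scale $\sigma$. Lemma 6.1 gives
$$p(z)\le e^2l^le^{-2\|z\|/(7l)},\qquad\text{while}\qquad\nu(z)\ge(2\sigma)^{-l}e^{-\|z\|/(7l)}.$$
So for some $R=\mathrm{poly}(l)$ we have $p\le\xi\omega\nu$ outside $Q=[-R,R]^l$.

Divide $Q$ into cubes of side $\delta=1/\mathrm{poly}(l)$, so small that $2V$ varies by at most $\xi/10$ on any two adjacent cubes. Consider the lazy Metropolis walk on their centers, with weights $e^{-2V}$. The isoperimetric inequality, applied to unions of cubes, shows that its conductance is $\Omega(\delta/(l\,\mathrm{diam}\,Q))$. Its smallest stationary probability is at least $e^{-\mathrm{poly}(l)}$. After $N'=\mathrm{poly}(l)$ steps, every probability is therefore within a factor $1\pm\xi/10$ of its stationary value [SJ89].

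Run this walk with fresh estimates from Lemma 6.3 at each step. The holding probabilities, and the acceptance probabilities between adjacent cubes, are at least $1/2$. So every nonzero transition probability changes by a factor $1\pm O(\zeta)$, even after accounting for failures of the oracle. Take $\zeta=\xi/(CN')$ and return a uniform point of the final cube. Its density $\tilde p$ vanishes outside $Q$ and is within a factor $1\pm\xi$ of $p$ on $Q$.

Let $g=(1-\omega)p+\omega\nu$ and $\tilde g=(1-\omega)\tilde p+\omega\nu$. Then $|\tilde g-g|\le\xi g$ everywhere, and $|\partial_{G_j}g|\le2g$.

The procedure $\mathsf{noise}(G)$ samples from $\tilde g*\chi$, where $\chi$ is the product Laplace density of scale $1/l$. Since $|\partial_{G_j}\chi|\le l^{3/2}\chi$,
$$|\partial_{G_j}(\tilde g*\chi)|\le|\partial_{G_j}g|*\chi+|\tilde g-g|*|\partial_{G_j}\chi|\le2.1\,g*\chi\le3\,\tilde g*\chi.$$
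The second moment is $O(\lambda+1)$ by Lemma 6.1. This is $O(\Lambda(G))$ by Lemma 6.2 and $\Lambda(G)\ge1/3$. Theorem 3.1 follows. ■

## 7. ANALYSIS OF THE SKETCHED QUERIES

It remains to prove Lemma 3.2(b). Assume Lemma 3.2(a) and (4), and recall that $m\le\min\{d,\varepsilon s/3\}$. Decompose $\mathbb R^m$ for $G=PA$ by Theorem 2.5, and write $\Lambda_i=\Lambda(\Pi_iG)$.

If $\Pi_iPK'$ is covered by $e^{O(d_i)}$ balls of radius $r$, the $d_i$th root of its volume is $O(r/\sqrt{d_i})$. Theorem 2.5 then gives
$$\sqrt{\Lambda_i}\lesssim d_i\,r.\tag{6}$$

### 7.1 The top levels

As in [BDKT12], we add packing bounds from orthogonal subspaces. Our subspaces depend on $P$, so we place the packings inside nets that are chosen before $P$.

Let $t_i=3d_i/\varepsilon$ and $q_i=\lfloor\sqrt{m/d_i}\rfloor$. Let $\mathcal N_i$ be a maximal subset of $A\mathcal Z_{t_i}$ with pairwise distances at least $3\beta/q_i$. Since $q_it_i\le s$, we may apply (2) to $q_i\mathcal N_i$, and we get $\ln|\mathcal N_i|\le7\sqrt{md_i}$.

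The sumset $\mathcal S=\sum_i\mathcal N_i$ therefore has at most $e^{24m}$ points, and it does not depend on $P$. By Fact 2.1 with $\eta=10$, the map $P$ is $12$-Lipschitz on $\mathcal S$ except with probability $2e^{-2m}$. In the exact case this always holds. We assume it from now on. Together with (3), this is the event of Lemma 3.2.

**Lemma 7.1.** *For $1\le h\le J$,* $\ \big(\sum_{i\le h}\Lambda_i^{1/3}\big)^3\lesssim(h^2+\tau^2)\alpha^2$.

**Proof:** Let $b_i$ be the largest $b$ for which some subset of $\mathcal N_i$, of size at least $2e^{6d_i}$, has images under $\Pi_iP$ pairwise at least $b$ apart. Let $\mathcal X_i\subseteq\mathcal Z_{t_i}$ contain one preimage of each point of such a subset. If $\mathcal N_i$ is too small, set $b_i=0$ and let $\mathcal X_i$ be one preimage of one point of $\mathcal N_i$.

Draw $x_i\in\mathcal X_i$ uniformly and independently. Since $\sum t_i\le s$, the sum $x=\sum x_i$ lies in $\mathcal Z_s$. Let $\hat y$ be the point of $\mathcal S$ nearest to $M_0(x)$. As $Ax\in\mathcal S$,
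$$\sum_i\mathbb E\|\Pi_iP(\hat y-Ax)\|^2=\mathbb E\|P(\hat y-Ax)\|^2\le24^2\beta^2.$$
Conditioning on all $x_j$ with $j\ne i$ and applying Lemma 4.1 shows that the $i$th term is at least $b_i^2/8$. So $\sum b_i^2\lesssim\beta^2$.

We now turn these packings into coverings. By the maximality of $b_i$, fewer than $2e^{6d_i}$ balls of radius $b_i$ cover $\Pi_iP\mathcal N_i$.

Let $\|x\|_1\le d_i/\varepsilon$. Fact 2.3, (4) and Markov's inequality give $\tilde x\in\mathcal Z_{t_i}$ with $\|\Pi_iG(x-\tilde x)\|^2\lesssim\mathrm{tr}(\Pi_i\Gamma')$. Some $y\in\mathcal N_i$ is within $3\beta/q_i$ of $A\tilde x$. Since $A\tilde x-y\in2t_iK'$, Lemma 3.2(a) gives
$$\|P(A\tilde x-y)\|\lesssim\beta/q_i+t_i\tau\alpha/k\lesssim\tau\beta\,2^{-i/2}.$$

Put $c_i^2=b_i^2+\mathrm{tr}(\Pi_i\Gamma')$, so that $\sum c_i^2\lesssim\beta^2$. We have covered $(d_i/\varepsilon)\Pi_iPK'$ by $e^{O(d_i)}$ balls of radius $O(c_i+\tau\beta2^{-i/2})$. By (6),
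$$\sqrt{\Lambda_i}\lesssim\varepsilon c_i+\tau\alpha\,2^{-i/2}.$$
Hölder's inequality gives $(\sum_{i\le h}c_i^{2/3})^3\le h^2\sum c_i^2$. The remaining terms form a geometric series. ■

### 7.2 The bottom levels

Let $h_0=\lceil C_0\ln^{1/3}(2n)\rceil$, for a sufficiently large absolute constant $C_0$.

**Lemma 7.2.** *Suppose $h_0<J$, and let $\Pi$ be the projection onto $\bigoplus_{i>h_0}V_i$. Then $\Lambda(\Pi G)\lesssim\ln^{2/3}(2n)\,\alpha^2$.*

**Proof:** Put $s'=s/\tau$. On input $x\in\mathcal Z_{s'}$, run $M_0$, project its output onto $s'K'$, and apply $\Pi P$. This is a private mechanism for $\Pi G$. By Lemma 3.2(a), its root mean squared error is $O(\beta+s'\tau\alpha/k)=O(\beta)$.

The range of $\Pi$ has dimension $l\le2^{-h_0}m$, so $\varepsilon s'\ge3l\,2^{h_0}/\tau$. We apply Theorem 4.5 with $h=h_0/2$, for which $q\lesssim\ln^{2/3}(2n)$. Its size hypothesis holds once $(2/\sqrt e)^{h_0}\ge1024\,\tau\ln(4q)$. The right side is $O((\ln\ln16n)^2)$, so this is true for large $C_0$. ■

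### 7.3 Putting the bounds together

We bound $\tau^2\alpha^2+\Lambda(G)$ once for each claim.

**The terms $\ln^2(2d)$ and $\ln^2(2+\varepsilon s)$.** In the sketched case $\ln n'\lesssim k\le m$, so $\tau\lesssim\ln(2m)$ in both cases. Inequality (1) and Lemma 7.1 with $h=J$ give the bound $O(\ln^2(2m)\,\alpha^2)$. Now use $m\le\min\{d,\varepsilon s\}$.

**The term $\ln^{2/3}(2n)$.** Apply (1) to the first $\min\{h_0,J\}$ levels and to the sum of the remaining ones. Lemmas 7.1 and 7.2, together with $\tau\lesssim h_0$, give $O(\ln^{2/3}(2n)\,\alpha^2)$.

**The last term.** Let $H=\ln(2+\varepsilon s/d)$. If $H\le h_0$, then $1+(\ln n)/H\gtrsim\ln^{2/3}(2n)$, and the previous bound suffices.

If $H>h_0$, then $d\le1024k$. We are in the exact case, so $\tau=1$ and $PM_0$ is a mechanism for $G$ with error at most $\beta^2$. Since $\varepsilon s\ge me^H/2$, Theorem 4.5 applies with $h=H/2$ when $C_0$ is large. It gives $\Lambda(G)\lesssim(1+(\ln n)/H)\,\alpha^2$.

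**The bound in Theorem 1.3.** For $i\le10$, Lemma 7.1 gives $\Lambda_i\lesssim\tau^2\alpha^2$. For $i\ge11$, let $s_i=2^{11-i}s$, so that $\varepsilon s_i\ge3072\,d_i$.

Apply Lemma 4.4 at size $s_i$, with $d_i$ in place of $k$. It covers $K'$ by at most $e^{7d_i}$ subsets of diameter $O(\varepsilon\sqrt{\mathrm{opt}_{s_i}(F)}/d_i)$. By Lemma 3.2(a), applying $P$ at most doubles these diameters and adds $O(\tau\alpha/k)$. So (6) gives
$$\sqrt{\Lambda_i}\lesssim\varepsilon\sqrt{\mathrm{opt}_{s_i}(F)}+\tau\alpha\,2^{-i}.$$
Substituting in (1) and using $\tau\le\ln\ln(16n)$ completes the proof of Lemma 3.2. ■
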